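# Stochastic Optimization from a Single Run: Optimal Rates and an Efficient Algorithm for Generalized Semi-Markov Processes in Steady-State

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitesimal perturbation analysis (IPA) can tune a queue from one observed run without knowing the input distributions, but it is typically biased for systems with losses or priorities. We determine what can be achieved for generalized semi-Markov processes with unit clock speeds, known event logic, and unknown independent inputs, when the decision variables are scale parameters. We assume rapidly decaying lifetime densities of bounded variation, a stability condition that requires no regeneration points, and a unimodal objective with a nondegenerate interior minimum. The influence of a lifetime on the steady-state cost is then locally Lipschitz apart from jumps, which only deterministic timers can create.

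When the controlled lifetimes have no such jump, a stochastic approximation algorithm finds the minimizer at rate $T^{-1/2}$ from $T$ observations of each input, in nearly linear time. For absolutely continuous densities, it attains the nonparametric information bound. When a controlled lifetime has a jump at a point near which its density is bounded below, the local minimax rate is $T^{-1/3}$, and the same algorithm attains it. In a standard M/M/1 example, its asymptotic variance is less than half that of IPA with averaging.

## Résumé

Nous optimisons les paramètres d'échelle d'un processus semi-markovien généralisé dont la logique est connue et les lois d'entrée inconnues. Sous les hypothèses ci-dessus, un même algorithme atteint la vitesse $T^{-1/2}$ si les fonctions d'influence des durées contrôlées n'ont pas de saut, et la vitesse minimax locale $T^{-1/3}$ si un saut se trouve là où la densité est minorée. Dans le premier cas, il est asymptotiquement efficace lorsque les densités sont absolument continues.

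## I. Introduction

Single-run optimization aims at tuning a stochastic system while it operates. A stochastic approximation (SA) algorithm moves a parameter $\theta$ along estimates of the derivative of the steady-state cost. L'Ecuyer, Giroux and Glynn [19] compared the main derivative estimators for this purpose and proved convergence for the GI/G/1 queue. In their experiments, which followed those of [27], infinitesimal perturbation analysis (IPA) located the optimum to within order $T^{-1/2}$ after $T$ customers. This is also the accuracy with which one estimates the cost of a single design. They left convergence rates open, and noted that many systems are beyond the reach of IPA.

Where IPA is valid, its convergence and rate are now well understood [4, 5, 22, 28]. For scale parameters it needs no knowledge of the input distributions, which makes it usable on a real system. It is generally biased, however, when exchanging two events can alter the subsequent evolution [9, 16]. Each known remedy gives something up. The likelihood ratio method [1] and smoothed perturbation analysis [8, 13] require densities or hazard rates. Fluid models [3] change the objective. Finite differences with common random numbers require neither [6, 20], but their usual rate for discontinuous sample paths is $T^{-2/5}$, even over a finite horizon [11].

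In this paper, we ask for which systems the optimum can be estimated as fast as the cost when the distributions are unknown, and what the best possible accuracy is. We answer both questions for generalized semi-Markov processes (GSMPs) with unit speeds and scale parameters, under Assumptions 1–3 below. The event logic is known but otherwise arbitrary, and the system need not have regeneration points.

The answer depends on the expected effect of one lifetime on the long-run cost, viewed as a function of that lifetime. We prove that this function is locally Lipschitz except for jumps at integer combinations of the timer durations. In particular, it has no jump when all clocks are random, however discontinuous the sample paths are. Without jumps we obtain the rate $T^{-1/2}$ and, for absolutely continuous densities, the smallest possible asymptotic covariance. A jump for a controlled lifetime, at a point near which its density is bounded below, reduces the local minimax rate to $T^{-1/3}$. One algorithm covers both cases. It applies finite differences to short trajectories assembled from rearranged observations.

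Several ideas come from earlier work. Recombining observations gives root-$T$ estimators for densities of functions of several variables [7]. It also separates the root-$T$ maximizers of [26] from the cube-root maximizers of [17], an early example of the latter being age replacement [2]. Schick and Wefelmeyer [24] estimate stationary expectations of linear processes by U-statistics of increasing order, and this is the closest precedent for our estimator. Efficient estimation for semi-Markov processes is studied in [14], and influence functions of simulation outputs in [18]. To our knowledge, neither the dichotomy nor an efficient optimization method was known for discrete-event systems in steady-state.

Section II gives the model and the main results. Section III constructs the derivative estimator. In Section IV, we check the stability assumption for two classes of systems and return to the M/M/1 example of [19]. The structural results are proved in Appendix I, and the convergence results in Appendix II.

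## II. A general discrete-event system

### A. *The basic model*

There are finitely many *clocks*. Those in $\mathcal R$ are random. Those in $\mathcal D$ are *timers*, with known durations $\lambda_e>0$. The discrete state $s$ lies in a countable set and determines a nonempty set of running clocks. Each running clock $i$ has a reading $r_i$, which decreases at unit speed.

The randomness comes from finitely many independent *streams*, indexed by $e\in\mathcal S\supseteq\mathcal R$. Stream $e$ is i.i.d. with unknown law $B_e$. For $e\in\mathcal R$, this law has a density $b_e$ on $(0,\infty)$. The other streams supply *marks*, such as routing decisions, with values in a known finite set of positive integers.

The parameter lies in a compact convex set $\bar\Theta\subset(0,\infty)^d$. Each stream has a scale $\sigma_e(\theta)$. For a *controlled* random clock, this is one coordinate of $\theta$. For all other streams it is 1.

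Step $m$ receives the input $X_m=(\sigma_e(\theta)Z_{m,e})_{e\in\mathcal S}$, where $Z_{m,e}\sim B_e$. The clock with the smallest reading rings, with ties broken by a fixed priority. The next discrete state is a known function of $s$, that clock, and the marks. Clocks no longer needed are cancelled. Each clock that is needed and is not still running is set, to $X_{m,e}$ if it is random and to $\lambda_e$ otherwise. Unused inputs are discarded. We start from an artificial state $y_0$, from which step 1 enters a fixed discrete state at time 0 and sets its clocks.

Each setting of a random clock founds a *family*. A timer that is set when a member of a family rings joins that family. The timers set at time 0 start the *initial family*. The *due time* of a clock is the absolute time at which it is scheduled to ring. Within a family, due times differ by elements of

$$\Lambda=\bigcup_m\Lambda_m,\qquad \Lambda_m=\Big\{\sum_{e\in\mathcal D}n_e\lambda_e:\ n_e\in\mathbb Z,\ |n_e|\le m\Big\}.$$

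Note that $\#\Lambda_m\le(2m+1)^{\#\mathcal D}$, and that $\Lambda=\{0\}$ if there are no timers. The *age* $a_i$ of a running clock is the number of steps since its family was founded. Members of the initial family are flagged as such and have age 0.

The full state $y$ consists of $s$, the readings, the ages and the flags. It evolves as a Markov chain $\{W_m\}$ with kernel $P_\theta$, on the set of states reachable from $y_0$ with arbitrary positive lifetimes and arbitrary marks. Let $|s|\ge0$ be a size, such as the number of customers, that grows by at most one per step. Put $|y|=1+|s|+\sum_i(r_i+a_i)$. For some constant $K$,

$$|W_m|\le K(|W_{m-1}|+|X_m|).\tag{1}$$

Let $f$ and $\tau$ be known functions of the form $\phi_1(s)r_i+\phi_2(s,i)$, where $i$ is the next clock to ring and $|\phi_1|+|\phi_2|\le K(1+|s|)^{q_0}$. Both vanish at $y_0$. With $\pi_\theta$ the stationary law, the objective is

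$$\alpha(\theta)=w(\theta)+C(\theta),\qquad w=u/\ell,\qquad u(\theta)=\pi_\theta f,\qquad \ell(\theta)=\pi_\theta\tau,$$

where $C$ is known and continuously differentiable. Thus $w$ may be a cost per unit time or per customer. We minimize $\alpha$ over a compact convex set $\Theta$ whose closed $c_0$-neighborhood lies in $\bar\Theta$, for some $c_0>0$.

The data are the successive values that the real system takes from each stream, with lifetimes divided by the scale in force. We assume that a lifetime is recorded even if its clock is later cancelled. These values are i.i.d. with laws $B_e$, however the parameter is changed during the run. We write $T$ for the number of values used from each stream.

### B. *Assumptions*

For $h=(h_e)_{e\in\mathcal S}$, put $\|h\|^2=\sum_e\int h_e^2\,dB_e$, with inner product $\langle\cdot,\cdot\rangle$. Fix a small $\epsilon_0\in(0,1)$. Call $h$ *admissible* if $\int h_e\,dB_e=0$ and $|h_e|\le\epsilon_0$ for each $e$. A superscript $h$ refers to the system with input laws $(1+h_e)B_e$.

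**Assumption 1.** *Each $b_e$, extended by zero to $\mathbb R$, has bounded variation, and $\int(1+z)^p\,|db_e(z)|<\infty$ for all $p$.* ∎

This implies that $(1+z)^pb_e(z)$ is bounded for all $p$. Exponential, Erlang, uniform and lognormal laws all qualify.

**Assumption 2.** *For each $p\ge1$ there are $K,q<\infty$ such that the following hold for all $\theta\in\bar\Theta$.*

*(i) The chain has a stationary law $\pi_\theta$, with $\int|y|^p\,d\pi_\theta\le K$ and $\ell(\theta)\ge1/K$.*

*(ii) $E_y|W_m|^p\le K|y|^q$ for all $m$ and $y$.*

*(iii) If $|\phi(y)|\le|y|^p$, then $g-P_\theta g=\phi-\pi_\theta\phi$ has a solution with $|g(y)|\le K|y|^q$.*

*The same bounds hold under every admissible perturbation.* ∎

Bounds such as (iii) are commonly obtained from Lyapunov functions [12]. Section IV.A gives two direct verifications. The last sentence of the assumption is used only for Theorem 3 and for the expansion (15).

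**Assumption 3.** *The function $\alpha$ is continuously differentiable. There are an interior point $\theta^*$ of $\Theta$ and a symmetric positive definite matrix $H$ such that $(\theta-\theta^*)\cdot\nabla\alpha(\theta)>0$ on $\Theta\setminus\{\theta^*\}$ and*

$$\nabla\alpha(\theta)=H(\theta-\theta^*)+O(|\theta-\theta^*|^2).\ ∎$$

### C. *A stochastic approximation scheme*

Iteration $n$ takes the next $n$ values from each stream, which we call a *batch*. From that batch it computes the vector $Y_n$ of Section III. Starting from $\theta_1\in\Theta$, set

$$\theta_{n+1}=\operatorname{proj}_\Theta(\theta_n-\gamma_nY_n),\qquad \gamma_n=\gamma_0n^{-2/3},\qquad \bar\theta_n=\frac1T\sum_{j=1}^n j\,\theta_j,\tag{2}$$

where $\gamma_0>0$ and $T=n(n+1)/2$. The output $\bar\theta_n$ is a weighted version of the average in [23].

### D. *The influence of a lifetime*

Let $G_\theta\phi$ be the solution in Assumption 2 (iii) that has stationary mean zero. Let $P^{e,x}_\theta$ be the one-step kernel when the input from stream $e$ is fixed at $x$. Define

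$$\Psi^\phi_e(\theta,x)=\pi_\theta(P_\theta^{e,x}-P_\theta)G_\theta\phi,\qquad \Psi_e=\frac{\Psi^f_e-w\Psi^\tau_e}{\ell},\qquad \psi_{\theta,e}(z)=\Psi_e(\theta,\sigma_e(\theta)z).\tag{3}$$

The vector $\psi_\theta=(\psi_{\theta,e})_e$ is the influence function of $w(\theta)$: a perturbation $h$ changes the cost by $\langle\psi_\theta,h\rangle$ to first order (Proposition 3).

**Theorem 1.** *Under Assumptions 1 and 2, there are $K,q<\infty$ with the following property. For each $\theta\in\bar\Theta$ there is a measure $\mu$ on $\Lambda$, of mass at most $K$, such that for $e\in\mathcal R$ and $0<x<x'$,*

$$|\Psi_e(\theta,x')-\Psi_e(\theta,x)|\le K(1+x')^q\big(x'-x+\mu[x,x']\big).\tag{4}$$

*In particular, $\Psi_e(\theta,\cdot)$ is locally Lipschitz if there are no timers.* ∎

By (4), $\Psi_e(\theta,\cdot)$ has one-sided limits everywhere on $(0,\infty)$. A *jump* is a point where they differ.

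- The problem is **regular** if $\Psi_e(\theta^*,\cdot)$ has no jump for any controlled clock $e$.
- It is **singular** if, for some controlled $e$, this function jumps at a point $x_0$ and $b_e$ is bounded away from zero near $x_0/\sigma_e(\theta^*)$.

Every problem without timers is regular. If the controlled densities are positive and continuous on $(0,\infty)$, every problem is either regular or singular.

### E. *Convergence to the optimum*

**Theorem 2.** *Let Assumptions 1–3 hold, and fix $\eta\in(0,1/3]$ in Section III. The scheme (2) uses $O(T^{1+\eta})$ operations and stores $O(T^{1/2})$ numbers. Moreover:*

*(a) In all cases, $E|\bar\theta_n-\theta^*|=O(T^{-1/3})$.*

*(b) If the problem is regular, $E|\bar\theta_n-\theta^*|=O(T^{-1/2})$.*

*(c) Suppose the problem is regular and each $b_e$ is absolutely continuous on $(0,\infty)$. Then $\theta\mapsto\psi_\theta$ is differentiable at $\theta^*$ in the norm $\|\cdot\|$, with gradient $\dot\psi$. If $Z_{e,1},\dots,Z_{e,T}$ are the observations from stream $e$, then*

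$$\sqrt T(\bar\theta_n-\theta^*)=-\frac{H^{-1}}{\sqrt T}\sum_{e}\sum_{j=1}^T\dot\psi_e(Z_{e,j})+o_P(1)\ \Rightarrow\ N(0,V),\tag{5}$$

*where $V=H^{-1}\big(\sum_e\operatorname{Cov}\dot\psi_e(Z_{e,1})\big)H^{-1}$.* ∎

An operation here is an arithmetic step, a comparison, a random draw, or one evaluation of the logic or the costs.

For the converse, let $\mathcal N_T$ be the set of admissible $h$ with $\|h\|\le T^{-1/2}$, and let $\theta^h$ be any minimizer of $\alpha^h$ over $\Theta$. An *estimator* $\hat\theta_T$ is any function, possibly randomized, of $T$ values from each stream. Since the logic is known, this includes every on-line method that consumes no more data, whatever its computing cost.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) Under $P^h$, the error $\bar\theta_n-\theta^h$ is $O_P(T^{-1/3})$, uniformly over $h\in\mathcal N_T$. If the problem is regular, it is $O_P(T^{-1/2})$, also uniformly.*

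*(b) If the problem is singular, there is an $a>0$ such that for all large $T$ and every estimator,*

$$\sup_{h\in\mathcal N_T}P^h\big(|\hat\theta_T-\theta^h|\ge aT^{-1/3}\big)\ge1/12.$$

*(c) Under the conditions of Theorem 2 (c), $\bar\theta_n$ is asymptotically efficient. That is, for every sequence of estimators and every loss $L\ge0$ with closed, convex, symmetric sublevel sets,*

$$\sup_{\mathcal H}\ \liminf_{T\to\infty}\ \max_{h\in\mathcal H}E^{h/\sqrt T}L\big(\sqrt T(\hat\theta_T-\theta^{h/\sqrt T})\big)\ge E\,L(N(0,V)),$$

*where $\mathcal H$ ranges over finite sets of bounded perturbations with mean zero.* ∎

Part (b) is a local minimax statement. It does not exclude faster rates over smaller classes of smoother densities.

## III. Estimating the derivative

We describe one coordinate of $Y_n$. Put

$$c=c_n=c_0n^{-2/3},\qquad q_1=4q_0+2\,\#\mathcal D+10,\qquad k=\lceil n^{\eta/(2q_1)}\rceil.$$

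Let $\theta^\pm$ be $\theta_n$ with that coordinate moved by $\pm c$. Superscripts $\pm$ denote evaluation at $\theta^\pm$. If $n<4k$, or if the batch contains a value larger than $k$, we set $Y_n=0$.

### A. *Finite differences over a short horizon*

Let $\omega=(z_{m,e})$ be an array with $2k$ rows and one column per stream. Drive the system from $y_0$ with the first $k$ rows, and put

$$\hat f=\sum_{m=0}^k2^{-k}\binom km f(W_m).$$

Define $\hat\tau$ in the same way. Define $\tilde f$ and $\tilde\tau$ from a second trajectory, driven from $y_0$ by the last $k$ rows. The binomial weights are those of Euler summation. They make the initial bias smaller than any power of $1/k$, even for a periodic chain (Proposition 2). Set

$$\Phi(\omega)=(\hat f^+-\hat f^-)\tilde\tau^--(\hat\tau^+-\hat\tau^-)\tilde f^-+(C^+-C^-)\hat\tau^+\tilde\tau^-.\tag{6}$$

Up to the initial bias, $\Phi$ has mean $\ell^+\ell^-(\alpha^+-\alpha^-)$. The use of two independent trajectories to avoid a ratio follows Glynn [10].

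### B. *Recombining the observations*

The variance of $\Phi/c$ is typically at least of order $1/c$, because the two parameter values occasionally give different event sequences. We therefore consider the average $U$ of $\Phi$ over all ways of filling each column of $\omega$ with distinct observations from the corresponding stream of the batch. Its fluctuations are governed by $\psi_{\theta^+}-\psi_{\theta^-}$, which Theorem 1 controls.

### C. *Forcing the near ties*

The average $U$ has too many terms to compute, and random fillings seldom produce a change in the event sequence. We force such changes and weight them. This is in the spirit of smoothed perturbation analysis [8, 13], with a count of observations replacing the density.

Consider a slot $j=(l,e)$ with $l\le k$ and $e\in\mathcal R$. Let $A_j$ be the set of values $z$ for which

$$\sigma_e(\theta^-)z\in r_i(W_l^-)+\Lambda_k+[-4ck^2,4ck^2]\tag{7}$$

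for some clock $i\ne e$ running in $W_l^-$. This is a finite union of intervals, and it does not depend on the entry in slot $j$. The slot is *critical* if its entry lies in $A_j$. Let $j(\omega)$ be the first critical slot in a fixed ordering, or 0 if there is none.

One *replay* proceeds as follows.

1. Fill $\omega$ from the batch, uniformly and without replacement.
2. For each $j=(l,e)$, let $\nu_j$ be the number of the $n-2k$ unused observations of stream $e$ that lie in $A_j$. If $\nu_j>0$, choose one uniformly, and obtain $\omega^j$ from $\omega$ by putting it in slot $j$.
3. Return
$$\xi=\Phi(\omega)\mathbf 1\{j(\omega)=0\}+\sum_{j:\,\nu_j>0}\frac{\nu_j}{n-2k}\,\Phi(\omega^j)\mathbf 1\{j(\omega^j)=j\}.\tag{8}$$

The coordinate of $Y_n$ is the average of $\xi/(2c)$ over $\lceil n^{1+\eta}\rceil$ replays, independent given the batch.

**Proposition 1.** *Let Assumptions 1–3 hold. For large $n$, conditionally on $\theta_n=\theta$, each coordinate of $Y_n$ has the form*

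$$M_n(\theta)+\frac1n\sum_e\ \sum_{z\text{ in the batch of stream }e}\zeta_e(z)+\rho_n,\tag{9}$$

*where $\zeta_e$ and $\rho_n$ have mean zero. Uniformly in $\theta\in\Theta$, one has $E\rho_n^2=o(1/n)$ and*

$$M_n(\theta)=\ell^+\ell^-\frac{\alpha^+-\alpha^-}{2c}+O(n^{-2}),\qquad \Big\|\zeta-\ell^+\ell^-\frac{\psi_{\theta^+}-\psi_{\theta^-}}{2c}\Big\|\le K(|\theta-\theta^*|+c).\tag{10}$$

*Computing $Y_n$ takes $O(n^{1+2\eta})$ operations and $O(n)$ storage.* ∎

## IV. Examples

### A. *Checking the stability assumption*

We take the lower bound on $\ell$ as given, since it depends on the choice of $\tau$.

*Regenerative systems.* Suppose that the next state has the same law from all states of some set, and that the hitting time $N\ge0$ of this set satisfies $E_y(\sum_{m\le N}|W_m|)^p\le K|y|^q$, with the uniformity of Assumption 2. Part (i) follows from the cycle formula, and (ii) from a decomposition at the last visit to the set. For (iii), take $g(y)=E_y\sum_{m\le N}(\phi-\pi\phi)(W_m)$. This covers the single-server loss system. By the moment bounds for first passage times of random walks [15], it also covers a GI/G/1 queue whose load stays away from one.

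*Systems without regeneration points.* Suppose there are no timers and all hazard rates lie between two positive constants. Suppose also that the discrete state space is finite, and is irreducible when any running clock may ring. These conditions are preserved by admissible perturbations.

The clocks running in the starting state $y$ have ended by time $|y|$. The number of other events until then is dominated by a Poisson variable of mean $K|y|$. Given the past events, each clock set later has a residual lifetime with an exponential tail, and a probability bounded below of being the next such clock to ring. This gives (ii).

Once the starting clocks have ended, the discrete state, the elapsed lifetimes and the ages form a Markov chain. From any of its states, one can reach a fixed discrete state in a bounded number of steps, and then follow a fixed event sequence that ends every clock running there. The inter-event times of this sequence determine the final state, and their joint density is bounded below on the unit cube. The lazy version of this chain therefore satisfies Doeblin's condition.

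With $Q=(I+P)/2$, the moment bounds and the Cauchy–Schwarz inequality now give (i) and $|Q^m\phi(y)-\pi\phi|\le K|y|^q(1+m)^{-2}$. Hence $g=\frac12\sum_m(Q^m\phi-\pi\phi)$ satisfies (iii). This class includes finite networks fed by several renewal streams, which generally have no regeneration points.

### B. *A loss system*

Consider one server with no waiting room and service times $\theta Z$, where $Z$ has a positive continuous density satisfying Assumption 1. Let $w$ be the fraction of customers lost, and let $C$ be such that Assumption 3 holds. The IPA estimator is identically zero.

If the interarrival times are random and satisfy Assumption 1, the problem is regular and the optimum is found at rate $T^{-1/2}$.

If customers arrive at the integers, then $w=1-1/E\lceil\theta Z\rceil$. For noninteger $x$,

$$\Psi(\theta,x)=\frac{\lceil x\rceil-E\lceil\theta Z\rceil}{(E\lceil\theta Z\rceil)^2}.$$

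The problem is singular, and the local minimax rate is $T^{-1/3}$. Removing the randomness from the arrivals has made the optimum harder to learn.

### C. *The M/M/1 queue*

Take the example of [19], with arrival rate 1, mean service time $\theta$, mean sojourn time $w$, and $C(\theta)=1/\theta$. Then $\theta^*=1/2$ and $H=32$. Differentiating the M/G/1 and GI/M/1 formulas gives the influence functions of the service and interarrival laws:

$$\Big(\theta+\frac{\theta^3}{(1-\theta)^2}\Big)(z-1)+\frac{\theta^2(z^2-2)}{2(1-\theta)}\qquad\text{and}\qquad\frac{\theta\,(e^{-(1-\theta)z/\theta}-\theta)}{(1-\theta)^3}.$$

Their derivatives at $\theta^*$ are $6(z-1)+\frac32(z^2-2)$ and $(32+16z)e^{-z}-20$. The variances are $153$ and $2000/27$, so $V\approx227.1/1024\approx0.222$.

For comparison, IPA with averaging has asymptotic variance $\Sigma/H^2$, where $\Sigma$ is the variance constant of the IPA estimator per customer [28]. To compute $\Sigma$, let $J$ be the number in the system and $a$ the IPA accumulator when a service begins. Let $\theta Z$ be that service time and $A$ the number of arrivals during it. The IPA output is $a+Z$, with mean 4. Its Poisson equation is solved by $2(a-4)J+2J^2+6J$, which yields the martingale difference

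$$(a-4)(2A-1)+J(2Z+4A-4)+(2A-1)Z+2A^2+2A-4.$$

In steady-state, $EJ=3/2$ and $EJ^2=7/2$. The balance equations for $aJ$, $aJ^2$ and $a^2J$ give $Ea=3$, $E(aJ)=8$ and $Ea^2=40$. Using $E[Z^jA(A-1)\cdots(A-r+1)]=2^{-r}(j+r)!$, one finds $\Sigma=480$.

Thus $\Sigma/H^2\approx0.469$. Asymptotically, IPA needs about 2.1 times as many customers as (2) for the same accuracy.

## V. Conclusion

Within the class studied here, the rate observed for IPA in [19] does not depend on the validity of IPA. It holds whenever the expected influence of each controlled lifetime has no jump, which is automatic when all clocks are random. Recombining the observations also improves the constant where IPA does apply.

Our results are asymptotic. The exponent $q_1$ is conservative, and we have not tested the algorithm at finite budgets. The proofs do not cover state-dependent clock speeds, censored lifetimes, or dependent input streams.

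## Appendix I. Structure of the influence function

Assumptions 1 and 2 hold throughout. The constants $K$ and $q$ may change between lines and may depend on $p$, but not on $\theta,h,m,n,x$ or $y$.

We say that a family of linear operators is $O(\epsilon)$ if, for each $p$, it maps functions bounded by $|y|^p$ to functions bounded by $K\epsilon|y|^q$. We use $o(\epsilon)$ in the same way. These orders multiply under composition.

Write $\Pi\phi$ for the constant function $\pi\phi$. By Assumption 2 (ii) and (iii), the Cesàro averages of $P^m\phi$ converge to $\pi\phi$. Polynomially bounded solutions of Poisson's equation are therefore unique up to a constant. It follows that $P$, $\Pi$ and $G$ are $O(1)$, and

$$(I-P)G=G(I-P)=I-\Pi,\qquad \Pi G=G\Pi=0.$$

For a second kernel $P'$, these relations give the standard identities (cf. [25])

$$\Pi'-\Pi=\Pi'(P'-P)G,\qquad G'-G=G'(P'-P)G-(\Pi'-\Pi)G.\tag{11}$$

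**Proposition 2.** *With $Q=(I+P)/2$, one has $Q^m-\Pi=O((1+m)^{-p})$ for every $p$.*

PROOF. For each $j\ge1$, $Q^m-\Pi=Q^m(I-P)^jG^j$. The absolute values of the coefficients of $(1-z)((1+z)/2)^r$ sum to twice the largest binomial probability, which is $O((1+r)^{-1/2})$. Split $m$ into $j$ nearly equal parts. Then $Q^m(I-P)^j$ is a combination of powers of $P$ whose coefficients have absolute sum $O((1+m)^{-j/2})$. Assumption 2 (ii) completes the proof. ∎

**Proposition 3.** *(a) The functions $u$ and $\ell$ are Lipschitz, $|\Psi_e^f|+|\Psi_e^\tau|\le K(1+x)^q$, and*

$$|\Psi_e(\theta',x)-\Psi_e(\theta,x)|\le K(1+x)^q|\theta'-\theta|.\tag{12}$$

*If each $b_e$ is absolutely continuous on $(0,\infty)$, then for fixed $\theta$ there is a polynomially bounded measurable function $\chi_e$ such that, uniformly in $x$,*

$$\Psi_e(\theta',x)-\Psi_e(\theta,x)=\chi_e(x)\cdot(\theta'-\theta)+(1+x)^q\,o(|\theta'-\theta|).\tag{13}$$

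*(b) Let $b^\sigma_e(x)=b_e(x/\sigma)/\sigma$ with $\sigma=\sigma_e(\theta)$. For $0<\delta\le1$,*

$$\int(1+|x|)^p\,|b_e^\sigma(x)-b_e^\sigma(x-\delta)|\,dx\le K\delta.\tag{14}$$

*(c) For admissible $h$, $\alpha^h$ is continuous and, uniformly in $\theta$,*

$$\alpha^h(\theta)=\alpha(\theta)+\langle\psi_\theta,h\rangle+O(\|h\|^2).\tag{15}$$

*For a perturbation $th$ with $h$ fixed and $t\to0$, the remainder is $t^2R(\theta)+O(t^3)$, with $R$ continuous.*

PROOF. For $\sigma<\sigma'$, Fubini's theorem gives

$$\int(1+x)^p|b_e(x/\sigma)-b_e(x/\sigma')|\,dx\le\int\!\!\int_{\sigma z}^{\sigma'z}(1+x)^p\,dx\,|db_e(z)|\le K(\sigma'-\sigma).$$

The same argument gives (14). Thus $\sigma\mapsto b_e^\sigma$ is Lipschitz in every polynomially weighted $L^1$ space. By (1), $P_{\theta'}-P_\theta=O(|\theta'-\theta|)$. The same holds for $P^{e,x}_\theta$ with a factor $(1+x)^q$, and for $\Pi_\theta$ and $G_\theta$ by (11). With (3), this proves the first sentence of (a).

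In the absolutely continuous case, $\partial_\sigma b_e^\sigma$ is a multiple of a dilation of $(zb_e(z))'$. Dilation is continuous in the weighted spaces, so $b_e^\sigma$ is continuously differentiable there. Hence $P_\theta$ and $P_\theta^{e,x}$ have first-order expansions with remainders $o(|\theta'-\theta|)$, again with a factor $(1+x)^q$ for the latter. By (11), so do $\Pi_\theta$ and $G_\theta$. This gives (13).

For (c), expand the density $\prod_e(1+h_e(Z_e))$ of one input vector. By the Cauchy–Schwarz inequality, a term with $r$ factors $h_e$ contributes an operator that is $O(\|h\|^r)$. Thus $P^h-P=O(\|h\|)$ and

$$P^h-P=\sum_e\int h_e(z)P^{e,\sigma_ez}\,dB_e(z)+O(\|h\|^2).$$

Applying (11) twice gives $\Pi^h=\Pi+\Pi(P^h-P)G+O(\|h\|^2)$. Apply this to $f$ and $\tau$ and take the ratio to get (15).

One more application of (11) gives the expansion in $t$. Its coefficients are built from $\Pi_\theta$, $G_\theta$ and integrals against dilations of $b_e$ and $h_eb_e$. All of these are continuous in $\theta$. Continuity of dilation and (11) also give the continuity of $\alpha^h$. ∎

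**Proposition 4.** *Let $1\le l\le m$ and $e\in\mathcal R$. Let $J$ be a random set of Lebesgue measure at most $v$, determined by $X_1,\dots,X_{l-1}$ and the components of $X_l$ other than $X_{l,e}$. Then*

$$E_y\big[|W_m|^p;\ X_{l,e}\in J\big]\le Kv|y|^q.$$

PROOF. By Assumption 2 (ii) and (1), the conditional mean of $|W_m|^p$ after step $l$ is at most $K(|W_{l-1}|+|X_l|)^q$. Integrate first over $X_{l,e}\in J$, using the boundedness of $(1+x)^qb_e^\sigma(x)$. Then apply Assumption 2 (ii) to $W_{l-1}$. ∎

PROOF of Theorem 1. Fix $\theta$. Put $\bar f=f-w\tau$ and $g=G\bar f$, so that $g=\bar f+Pg$. By Proposition 3 (a), we may assume that $\delta=x'-x\le1$.

For a state $y$ in which clock $e$ has just been set, let $y^x$ be the same state with that reading replaced by $x$. Whether a step sets $e$ does not depend on the value offered to it. Hence

$$\ell\,|\Psi_e(\theta,x')-\Psi_e(\theta,x)|\le\int\mathbf 1\{e\text{ just set}\}\,|g(y^{x'})-g(y^x)|\,\pi(dy).\tag{16}$$

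*Step 1: a coupling.* Run chains $W$ and $W'$ from $y^x$ and $y^{x'}$, counting time and steps from zero. *Tag* the family founded by this setting of $e$. The pair is *aligned* if three conditions hold:

- The events and discrete states have agreed so far.
- Untagged clocks have the same due times in both chains.
- Tagged clocks are due $\delta$ later in $W'$.

Readings in an aligned pair differ by at most $\delta$, so $|W_m'|\le K|W_m|$.

From an aligned pair, proceed as follows. If different clocks ring next, declare a *collision* and stop. Otherwise use the same marks. If the ringing clock is untagged, also use the same lifetimes. If it is tagged, the event occurs $\delta$ later in $W'$. In that case use a maximal coupling of the vectors $(X_i)_{i\in\mathcal R}$ and $(X_i'+\delta)_{i\in\mathcal R}$, and stop if they differ. If we have not stopped, the pair is still aligned.

Let $\mathcal A_m$ be the event that we reach step $m$ without stopping and a tagged clock is running. Put $d_m=E[g(W'_m)-g(W_m);\mathcal A_m]$. We claim that

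$$|d_m-d_{m+1}|\le KE\big[|W_m|^q(\delta+\mathbf 1\{\text{collision at }m\});\ \mathcal A_m\big].\tag{17}$$

At a collision, use the polynomial bound on $g$. Otherwise apply $g=\bar f+Pg$ in both chains. Three terms then remain besides $d_{m+1}$.

- The values of $\bar f$ differ by at most $K\delta|W_m|^q$.
- Failure of the maximal coupling contributes at most $K\delta|W_m|^q$, by (1) and (14).
- The pair may be aligned at step $m+1$ with no tagged clock left. All due times then agree, so $Pg(W'_{m+1})=Pg(W_{m+1})$. The values of $g$ differ only through $\bar f$, which contributes at most $K\delta|W_m|^q$ in conditional mean.

This proves (17).

On $\mathcal A_m$, a tagged clock has age $m$, so $|W_m|\ge1+m$. By Assumption 2 (ii), $d_m\to0$. Summing (17) gives, for every $p$,

$$|g(y^{x'})-g(y^x)|\le K\sum_{m\ge0}(1+m)^{-p}\,E\big[|W_m|^{q+p}(\delta+\mathbf 1\{\text{collision at }m\})\big].\tag{18}$$

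*Step 2: collisions.* At a collision, a tagged clock is due in $W$ at some time $t$, and an untagged clock is due in $[t,t+\delta]$. The time $t$ equals $x$ plus at most $m$ timer durations.

Trace the untagged clock back through timers. We reach either a clock $i\ne e$ running in $y$, or a random clock set at a step $l\in\{1,\dots,m\}$. The due time of that ancestor lies in the deterministic set $[x,x']+\Lambda_m$, which has measure at most $\delta\,\#\Lambda_m$.

In the second case, apply Proposition 4 for each step $l$ and each random clock. This is allowed because the time of step $l$ is determined by the earlier inputs.

In the first case, the interval $[x,x']-r_i$ meets $\Lambda_m$. Let $\mu_0$ be the sum over $m\ge0$ of the uniform distributions on $\Lambda_m$, with weights $(1+m)^{-2}$. The indicator of the first case is at most $(1+m)^2\,\#\Lambda_m\sum_{i\ne e}\mu_0([x,x']-r_i)$.

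Taking $p=\#\mathcal D+4$ in (18), we obtain

$$|g(y^{x'})-g(y^x)|\le K(|y|+x')^q\Big(\delta+\sum_{i\ne e}\mu_0([x,x']-r_i)\Big).\tag{19}$$

*Step 3: stationary readings.* We show that for every clock $i$, interval $I$ and exponent $p$,

$$\int|y|^p\,\mathbf 1\{i\text{ running},\ r_i\in I\setminus\Lambda\}\,\pi(dy)\le K|I|,\tag{20}$$

where $|I|$ is the length. By Proposition 2, it suffices to prove this for the law of $W_m$ started from $y_0$, uniformly in $m$.

Suppose $r_i(W_m)\in I\setminus\Lambda$. Then clock $i$ and the event of step $m$ belong to different families, if we assign step 1 to the initial family. Let the younger of the two be founded by the random clock $e'$ at step $l\le m$. The initial family counts as the oldest, and other ties are broken arbitrarily.

The relevant member of the other family is either the event of step $l$ itself, or it descends through at most $m-l$ timers from a clock other than $e'$ running in $W_l$. Therefore

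$$X_{l,e'}\in r+\Lambda_{m-l}+(I\cup-I),$$

where $r$ is zero or one of the other readings in $W_l$. These readings do not depend on $X_{l,e'}$. So Proposition 4 applies with $v=K|I|\,\#\Lambda_{m-l}$.

If $l<m$, the younger family has a running member in $W_{m-1}$, and hence $|W_{m-1}|\ge m-l$. For every $p'$, it follows that

$$|W_m|^p\le(m-l)^{-p'}\big(|W_m|^{p+p'}+|W_{m-1}|^{p+p'}\big).$$

The pair $(l,e')$ thus contributes at most $K|I|\,\#\Lambda_{m-l}(1+m-l)^{-p'}$. Take $p'=\#\mathcal D+2$ and sum over $l$ and $e'$ to get (20).

*Step 4: conclusion.* With $q$ as in (19), define $\nu(A)=\sum_i\int|y|^q\mathbf 1\{i\text{ running},\ r_i\in A\}\,\pi(dy)$. By (20), $\nu$ is the sum of a measure with bounded density and a measure $\nu_0$ on $\Lambda$ of mass at most $K$. By (16) and (19), the left side of (4) is at most

$$K(1+x')^q\big(\delta+(\mu_0*\nu)[x,x']\big)\le K(1+x')^q\big(\delta+(\mu_0*\nu_0)[x,x']\big).$$

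Since $\Lambda$ is a group, $\mu=\mu_0*\nu_0$ is carried by $\Lambda$. ∎

**Proposition 5.** *For all $\theta,\theta'\in\bar\Theta$, one has $\|\psi_{\theta'}-\psi_\theta\|^2\le K|\theta'-\theta|$. In the regular case, $\|\psi_\theta-\psi_{\theta^*}\|\le K|\theta-\theta^*|$. If, in addition, the densities are absolutely continuous on $(0,\infty)$, then $\psi_\theta$ is differentiable at $\theta^*$ in $\|\cdot\|$.*

PROOF. With $\sigma=\sigma_e(\theta)$ and $\sigma'=\sigma_e(\theta')$, write

$$\psi_{\theta',e}(z)-\psi_{\theta,e}(z)=[\Psi_e(\theta',\sigma'z)-\Psi_e(\theta,\sigma'z)]+[\Psi_e(\theta,\sigma'z)-\Psi_e(\theta,\sigma z)].$$

The first bracket has norm $O(|\theta'-\theta|)$ by (12). The second vanishes unless $e$ is controlled.

Since $z(1+z)^pb_e(z)$ is bounded, we have, uniformly in $\lambda>0$,

$$E\big[(1+Z)^p;\ \lambda\text{ lies between }\sigma Z\text{ and }\sigma'Z\big]\le K|\sigma'-\sigma|.$$

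Square (4), use $\mu[x,x']^2\le K\mu[x,x']$, and sum over the atoms of $\mu$. This proves the first claim.

Now take $\theta=\theta^*$ in the regular case. By (4), the distributional derivative of $\Psi_e(\theta^*,\cdot)$ is a measure dominated by $K(1+x)^q(dx+\mu)$. It has no atoms, and $\mu$ is purely atomic, so it is dominated by $K(1+x)^q\,dx$. Outside $\Lambda$, the function therefore agrees with a locally Lipschitz function whose derivative is polynomially bounded. This proves the second claim. By dominated convergence, the second bracket is also differentiable in $L^2(B_e)$.

For the last claim, apply (13) to the first bracket. Continuity of dilation gives $\chi_e(\sigma'\cdot)\to\chi_e(\sigma\cdot)$ in $L^2(B_e)$. ∎

## Appendix II. Convergence proofs

PROOF of Proposition 1. Since $k$ is a positive power of $n$, an error that is $O(k^{-p})$ for every $p$ is also $O(n^{-p})$ for every $p$. We call such errors *negligible*. They remain so after division by $c$.

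*The mean and the linear term.* When $\omega$ has independent entries, $E\hat f=Q^kf(y_0)$. By Proposition 2 and (6), $E\Phi=\ell^+\ell^-(\alpha^+-\alpha^-)$ up to a negligible error. Put

$$\varphi_e(z)=\sum_{m=1}^{2k}\big(E[\Phi\mid z_{m,e}=z]-E\Phi\big).$$

This is the derivative of $E\Phi$ at $t=0$ when $B_e$ is replaced by $(1-t)B_e+t\delta_z$. With $x=\sigma_ez$, the corresponding derivative of $E\hat f$ is

$$\frac12\sum_{r=0}^{k-1}Q^{k-1-r}(P^{e,x}-P)(Q^r-\Pi)f(y_0).$$

Here we used that $P^{e,x}-P$ annihilates constants. By Proposition 2, the terms with $r>k/2$ are negligible in $L^2(B_e)$, and in the others $Q^{k-1-r}$ may be replaced by $\Pi$. Since $G=\frac12\sum_{r\ge0}(Q^r-\Pi)$, the result is $\Psi_e^f(\theta,x)$ up to a negligible error. The same holds for $\tau$.

The product rule now gives, up to a negligible error,

$$\varphi_e=\ell^+\ell^-(\psi_{\theta^+,e}-\psi_{\theta^-,e})+(\alpha^+-\alpha^-)(\ell^-\Psi_e^{\tau,+}+\ell^+\Psi_e^{\tau,-}),$$

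where $\Psi_e^{\tau,\pm}(z)=\Psi^\tau_e(\theta^\pm,\sigma_e(\theta^\pm)z)$. Assumption 3 gives $|\alpha^+-\alpha^-|\le Kc(|\theta-\theta^*|+c)$. Hence $\zeta=\varphi/(2c)$ satisfies (10).

*Near ties.* Suppose that no entry of $\omega$ exceeds $k$. Then $|\Phi|\le Kk^{2q_0+2}$. While the first trajectory has the same events at $\theta^+$ and $\theta^-$, each due time is a sum of the same lifetimes in both cases. There are at most $k$ of them, so the two values differ by at most $2ck^2$.

Suppose the trajectories first disagree about the clock that rings from $W_m$, where $m\le k$. Then two clocks in $W_m^-$ are due within $4ck^2$ of each other. They belong to different families, because differences within a family are the same at both parameter values. As in Step 3 above, the slot that founded the younger family satisfies (7), so it is critical.

Consequently, if $j(\omega)=0$, the event sequences agree and $|\Phi|\le Kck^{2q_0+3}$. Moreover,

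$$B_e(A_j)\le Kck^{\#\mathcal D+2}.\tag{21}$$

The probability that some entry exceeds $k$ is negligible, and $E\Phi^4\le K$ by Assumption 2 (ii). Summing (21) over the slots therefore gives

$$E\Phi^2\le Kck^{4q_0+\#\mathcal D+7}.$$

*Higher-order terms.* We use Hoeffding's decomposition of a multisample U-statistic [21]. Symmetrize $\Phi$ within each column, which neither changes $U$ nor increases $E\Phi^2$. The component of $U$ with degrees $(r_e)$ then has variance $\prod_e\binom{2k}{r_e}/\binom n{r_e}$ times that of the corresponding component of the kernel. Different components are orthogonal, and this factor is at most $(2k/n)^{\sum_er_e}$. Thus

$$U=E\Phi+\frac1n\sum_e\sum_z\varphi_e(z)+R,\qquad ER^2\le(2k/n)^2E\Phi^2.$$

It follows that $E(R/c)^2\le Kk^{q_1}/(n^2c)=O(n^{\eta/2-4/3})=o(1/n)$.

*The replays.* Replacing slot $j$ of a uniform filling by a uniformly chosen unused observation gives another uniform filling. Since $A_j$ does not depend on that slot, a replacement outside $A_j$ cannot make it critical. Given the batch, the $j$th term of (8) therefore has the same mean as $\Phi(\omega)\mathbf 1\{j(\omega)=j\}$. Summing over $j$ gives $E[\xi\mid\text{batch}]=U$.

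Given $\omega$ alone, the unused observations are i.i.d., so $\nu_j$ is binomial with success probability bounded by (21). Let $\Omega_n$ be the event that no value in the batch exceeds $k$. The sum in (8) has $O(k)$ terms and $1/n\le Kc$, so

$$E[\xi^2;\Omega_n]\le Kk^{q_1}(c^2+c/n)\le Kk^{q_1}c^2.$$

The replays thus add a centered error of variance $O(k^{q_1}n^{-1-\eta})=o(1/n)$ to $\mathbf 1_{\Omega_n}U/(2c)$. Finally, $U\mathbf 1_{\Omega_n^c}$ is negligible in $L^2$, because $EU^4\le K$ and $P(\Omega_n^c)$ is negligible. This proves (9) and (10).

*The cost.* Sort the batch once. A replay merges the intervals of each $A_j$, searches the sorted data, and recomputes $O(k)$ trajectories together with their critical slots. This takes $O(k^{q_1}\log n)$ operations, and the stated bounds follow. ∎

PROOF of Theorem 2. The cost bounds follow from Proposition 1, since $T\asymp n^2$. Write $\Delta_n=\theta_n-\theta^*$ and $\epsilon_n=Y_n-M_n(\theta_n)$, now as vectors. The $\epsilon_n$ are martingale differences. Put $v_n=n^{-1/3}$ for (a), and $v_n=n^{-1}$ for (b) and (c).

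By Propositions 1 and 5, the conditional second moment of $\epsilon_n$ is always at most $K/(nc_n)\le Kn^{-1/3}$. In the regular case, it is also at most $Kn^{-1}(1+|\Delta_n|^2/c_n^2)$. In either case,

$$E[|\epsilon_n|^2\mid\theta_n]\le Kv_n+Kn^{1/3}|\Delta_n|^2.\tag{22}$$

Put $A=\ell(\theta^*)^2H$. By (10) and Assumption 3,

$$M_n(\theta_n)=A\Delta_n+O(|\Delta_n|^2+c_n^2).\tag{23}$$

Also, $M_n\to\ell^2\nabla\alpha$ uniformly on $\Theta$. Use (23) near $\theta^*$ and this convergence elsewhere. For some $\kappa>0$ and all large $n$, we get $\Delta_n\cdot M_n(\theta_n)\ge\kappa|\Delta_n|^2-Kc_n^4$.

The projection is nonexpansive, $\gamma_nn^{1/3}\to0$, and $c_n^4=O(\gamma_nv_n)$. Hence, for large $n$,

$$E|\Delta_{n+1}|^2\le(1-\kappa\gamma_n)E|\Delta_n|^2+K\gamma_n^2v_n.$$

Since $1/n=o(\gamma_n)$, induction gives

$$E|\Delta_n|^2\le K\gamma_nv_n.\tag{24}$$

By (22) and (23), it follows that $E|\epsilon_n|^2+E|Y_n|^2\le Kv_n$.

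Write $\Delta_{n+1}=\Delta_n-\gamma_nY_n+p_n$, where $p_n$ is due to the projection. Then $|p_n|\le\gamma_n|Y_n|$. Since $\theta^*$ is interior, $p_n=0$ unless $|\Delta_n|$ or $\gamma_n|Y_n|$ exceeds a fixed positive constant. Using $E[|Y_n|\mid\theta_n]\le K$, we find

$$E|p_n|/\gamma_n\le KE|\Delta_n|^2+K\gamma_nE|Y_n|^2\le K\gamma_nv_n.$$

With (23), this yields

$$A\Delta_j=-\epsilon_j+\frac{\Delta_j-\Delta_{j+1}}{\gamma_j}+\beta_j,\qquad E|\beta_j|\le K(\gamma_jv_j+j^{-4/3}).$$

Multiply by $j/T$ and sum over $j\le n$. By summation by parts and (24), the middle terms contribute at most

$$\frac KT\Big(n^{5/3}E|\Delta_{n+1}|+\sum_{j\le n}j^{2/3}E|\Delta_j|\Big)\le Kn^{-2/3}\sqrt{v_n}$$

in $L^1$. The terms $\beta_j$ contribute $O(\gamma_nv_n+n^{-4/3})$. Both contributions are $o(\sqrt{v_n/n})$. Therefore

$$A(\bar\theta_n-\theta^*)=-\frac1T\sum_{j\le n}j\epsilon_j+o_{L^1}\big(\sqrt{v_n/n}\big).\tag{25}$$

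The first term on the right has second moment $O(v_n/n)$. Since $\sqrt{v_n/n}$ is of order $T^{-1/3}$ or $T^{-1/2}$ in the two cases, this proves (a) and (b).

For (c), (24) gives $E|\Delta_n|^2/c_n^2\to0$. Let $\zeta_n$ be the function in (9) at iteration $n$. By (10) and the last two claims of Proposition 5, $E\|\zeta_n-\ell(\theta^*)^2\dot\psi\|^2\to0$.

Thus $j\epsilon_j$ differs from the sum of $\ell(\theta^*)^2\dot\psi_e(z)$ over batch $j$ by a martingale difference with second moment $o(j)$. These differences add up to $o(\sqrt T)$ in $L^2$. Substituting in (25) gives the expansion in (5), and the central limit theorem gives the limit. ∎

PROOF of Theorem 3. By Assumption 3 and compactness, $(\theta-\theta^*)\cdot\nabla\alpha(\theta)\ge2\kappa|\theta-\theta^*|^2$ on $\Theta$, for some $\kappa>0$. Integrating along segments gives $\alpha(\theta)-\alpha(\theta^*)\ge\kappa|\theta-\theta^*|^2$. Since $\alpha^h(\theta^h)\le\alpha^h(\theta^*)$, (15) implies

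$$\kappa|\theta^h-\theta^*|^2\le\|h\|\,\|\psi_{\theta^h}-\psi_{\theta^*}\|+K\|h\|^2.\tag{26}$$

For $h\in\mathcal N_T$, the likelihood ratio of the data has second moment $\prod_e(1+\int h_e^2\,dB_e)^T\le3$. Hence, for any event $F$,

$$P^h(F)\le\sqrt{3P(F)}.\tag{27}$$

(a) By (26) and Proposition 5, $|\theta^h-\theta^*|=O(T^{-1/3})$ uniformly on $\mathcal N_T$. In the regular case it is $O(T^{-1/2})$. Combine this with Theorem 2, Markov's inequality and (27).

(b) Let $\Psi_e(\theta^*,\cdot)$ have a jump of size $J\ne0$ at $x_0$. Let $\sigma_e(\theta)=\theta_i$ and $z_0=x_0/\theta_i^*$. Choose a smooth function $\varphi$ supported in $[-1,1]$, with $\int\varphi=0$ and $\varphi(0)\ne0$. Perturb only stream $e$, by

$$h_e(z)b_e(z)=\delta\,\varphi\big((z-z_0)/\delta\big),\qquad\delta=a_0T^{-1/3}.$$

Then $|h_e|\le K\delta$ and $\|h\|^2\le K\delta^3$. For a small fixed $a_0$, we have $h\in\mathcal N_T$ for all large $T$. Moreover,

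$$\langle\psi_\theta,h\rangle=\delta^2\int\Psi_e\big(\theta,\theta_i(z_0+\delta t)\big)\varphi(t)\,dt.$$

Use (12), (15) and the one-sided limits at $x_0$. Uniformly for $v$ in compact sets,

$$\frac{\alpha^h(\theta^*+\delta v)-\alpha(\theta^*)}{\delta^2}\ \longrightarrow\ \Gamma(v)=\frac12v^\top Hv+J\int_{-v_iz_0/\theta_i^*}^\infty\varphi(t)\,dt.$$

Since $\nabla\Gamma(0)\ne0$, there are $r>0$ and $v'$ with $\Gamma(v')<\min_{|v|\le r}\Gamma(v)$. Thus $|\theta^h-\theta^*|>r\delta$ for large $T$.

Let $F=\{|\hat\theta_T-\theta^*|\ge r\delta/2\}$. If $P(F)\ge1/12$, the unperturbed system gives the conclusion. Otherwise (27) gives $P^h(F^c)\ge1/2$, and $|\hat\theta_T-\theta^h|\ge r\delta/2$ on $F^c$. So (b) holds with $a=ra_0/2$.

(c) Fix a bounded $h$ with mean zero, and let $t\downarrow0$. By (26), $|\theta^{th}-\theta^*|=O(t)$. By Propositions 3 (c) and 5, uniformly for $v$ in compact sets,

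$$\frac{\alpha^{th}(\theta^*+tv)-\alpha^{th}(\theta^*)}{t^2}\ \longrightarrow\ \frac12v^\top Hv+v\cdot\langle\dot\psi,h\rangle.$$

The limit has a unique minimizer, so $(\theta^{th}-\theta^*)/t\to-H^{-1}\langle\dot\psi,h\rangle$.

View the data as $T$ i.i.d. vectors with independent components. The submodel indexed by $t$ has score $\sum_eh_e(z_e)$, and these scores form a linear space. Its closure contains each coordinate of $-H^{-1}\sum_e\dot\psi_e(z_e)$. The minimizer is therefore pathwise differentiable with this efficient influence function, whose covariance is $V$.

For a pathwise differentiable parameter with a linear tangent set, the local asymptotic minimax theorem [29, Theorem 25.21] states precisely the inequality in (c). By (5), $\bar\theta_n$ is asymptotically linear with the same influence function, and is therefore efficient. ∎

## References

[1] Andradóttir, S., "Optimization of the Transient and Steady-State Behavior of Discrete Event Systems", *Management Science*, **42** (1996), 717–737.

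[2] Arunkumar, S., "Nonparametric Age Replacement Policy", *Sankhyā A*, **34** (1972), 251–256.

[3] Cassandras, C. G., Wardi, Y., Panayiotou, C. G. and Yao, C., "Perturbation Analysis and Optimization of Stochastic Hybrid Systems", *European J. of Control*, **16** (2010), 642–661.

[4] Che, E., Dong, J. and Tong, X. T., "Stochastic Gradient Descent with Adaptive Data", arXiv:2410.01195.

[5] Chong, E. K. P. and Ramadge, P. J., "Optimization of Queues Using an Infinitesimal Perturbation Analysis-Based Stochastic Algorithm with General Update Times", *SIAM J. on Control and Optim.*, **31** (1993), 698–732.

[6] Ermoliev, Y. M. and Gaivoronski, A. A., "On Optimization of Discontinuous Systems", IIASA Working Paper WP-91-49 (1991).

[7] Frees, E. W., "Estimating Densities of Functions of Observations", *J. Amer. Statist. Assoc.*, **89** (1994), 517–525.

[8] Fu, M. C. and Hu, J.-Q., *Conditional Monte Carlo: Gradient Estimation and Optimization Applications*, Kluwer, 1997.

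[9] Glasserman, P., *Gradient Estimation via Perturbation Analysis*, Kluwer, 1991.

[10] Glynn, P. W., "Stochastic Approximation for Monte Carlo Optimization", *Proc. Winter Simulation Conference* (1986), 356–364.

[11] Glynn, P. W., "Optimization of Stochastic Systems via Simulation", *Proc. Winter Simulation Conference* (1989), 90–105.

[12] Glynn, P. W. and Meyn, S. P., "A Liapounov Bound for Solutions of the Poisson Equation", *Ann. Probab.*, **24** (1996), 916–931.

[13] Gong, W. B. and Ho, Y. C., "Smoothed (Conditional) Perturbation Analysis of Discrete Event Dynamical Systems", *IEEE Trans. on Automatic Control*, **32** (1987), 858–866.

[14] Greenwood, P. E. and Wefelmeyer, W., "Empirical Estimators for Semi-Markov Processes", *Math. Methods Statist.*, **5** (1996), 299–315.

[15] Gut, A., *Stopped Random Walks*, Springer-Verlag, 1988.

[16] Heidelberger, P., Cao, X.-R., Zazanis, M. A. and Suri, R., "Convergence Properties of Infinitesimal Perturbation Analysis Estimates", *Management Science*, **34** (1988), 1281–1302.

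[17] Kim, J. and Pollard, D., "Cube Root Asymptotics", *Ann. Statist.*, **18** (1990), 191–219.

[18] Lam, H. and Qian, H., "Subsampling to Enhance Efficiency in Input Uncertainty Quantification", arXiv:1811.04500.

[19] L'Ecuyer, P., Giroux, N. and Glynn, P. W., "Stochastic Optimization by Simulation: Convergence Proofs and Experimental Results for the GI/G/1 Queue in Steady-State", *Les Cahiers du GERAD*, G-91-49 (1991).

[20] L'Ecuyer, P. and Yin, G., "Budget-Dependent Convergence Rate of Stochastic Approximation", *SIAM J. on Optimization*, **8** (1998), 217–247.

[21] Lee, A. J., *U-Statistics: Theory and Practice*, Marcel Dekker, 1990.

[22] Li, X., Liang, J., Chen, X. and Zhang, Z., "Convergence and Inference of Stream SGD, with Applications to Queueing Systems and Inventory Control", arXiv:2309.09545.

[23] Polyak, B. T. and Juditsky, A. B., "Acceleration of Stochastic Approximation by Averaging", *SIAM J. on Control and Optim.*, **30** (1992), 838–855.

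[24] Schick, A. and Wefelmeyer, W., "Estimating Invariant Laws of Linear Processes by U-Statistics", *Ann. Statist.*, **32** (2004), 603–632.

[25] Schweitzer, P. J., "Perturbation Theory and Finite Markov Chains", *J. Appl. Probab.*, **5** (1968), 401–413.

[26] Sherman, R. P., "The Limiting Distribution of the Maximum Rank Correlation Estimator", *Econometrica*, **61** (1993), 123–137.

[27] Suri, R. and Leung, Y. T., "Single Run Optimization of Discrete Event Simulations—An Empirical Study Using the M/M/1 Queue", *IIE Transactions*, **21** (1989), 35–49.

[28] Tang, Q.-Y., L'Ecuyer, P. and Chen, H.-F., "Asymptotic Efficiency of Perturbation-Analysis-Based Stochastic Approximation with Averaging", *SIAM J. on Control and Optim.*, **37** (1999), 1822–1847.

[29] van der Vaart, A. W., *Asymptotic Statistics*, Cambridge University Press, 1998.
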